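# The Entropy of Iterated Function to Function Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the signals that arise when a function to function regression model is applied repeatedly to its own output, as in forward prediction of a time-series. The model is the class of Gaussian kernel mappings of Oliva et al., with bandwidth $\sigma$, on a Sobolev ellipsoid of smoothness $s$. We ask how much information per time window such a signal can carry. Classical volume estimates bound it by a multiple of $d=\sigma^{-2/(2s+1)}$. This is the correct order both for the largest attractor dimension and for the largest sum of positive Lyapunov exponents in the class. We prove that the largest topological entropy is smaller, and has the exact order $d/\log d$. As a consequence, we determine the long-run minimax risk of tracking a single trajectory of an unknown mapping from $n$ noisy evaluations per window. For large $n$ it has order $d/(n\log d)$, with no stationarity or mixing assumption.

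## 1 Introduction

Long recordings are often cut into windows, each of which is treated as a function. Forecasting the next window is then an instance of function to function regression (FFR). Oliva, Neiswanger, Póczos, Xing and Schneider [1] take this view. They introduce a class $\mathcal F_\sigma$ of mappings built from Gaussian kernels, apply their estimator to forward prediction of music, and mention compression as one use.

Their analysis takes the input functions to be independent. In forward prediction, however, each response is the next covariate:
$$p_{t+1}=f(p_t).$$
The assumption $f\in\mathcal F_\sigma$ therefore restricts the signal itself. This raises a basic question: **how many bits per window can a signal obeying the model carry?**

Describing one window of smoothness $s$ to accuracy $\epsilon$ takes of order $\epsilon^{-1/s}$ bits. Along a trajectory, the number of bits per window stays bounded as $\epsilon\to0$. Its limit is the topological entropy of $f$, divided by $\log 2$. The usual way to bound this limit is to count expanding directions. A mapping in $\mathcal F_\sigma$ can double of order $d=\sigma^{-2/(2s+1)}$ directions at once, which suggests that the answer is $d$.

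A bounded trajectory must also be folded back, and Gaussian kernels in high dimension fold only weakly. In our extremal example each fold shrinks a coordinate by a factor of about $d$, and about $\log d$ steps of amplification are needed to recover the loss. The main work is to show that no other mapping avoids this cost.

The argument has three steps. We first turn distinguishable trajectories into solutions of one common system of equations. We then use Gaussian covering estimates to place many of these solutions in a complex analytic family with $O(d/\log d)$ parameters per window. Finally, we count the solutions with a determinant of divided differences.

**Our Contribution.** We show that the largest entropy in $\mathcal F_\sigma$ has order
$$\frac{\sigma^{-2/(2s+1)}}{\log(1/\sigma)}.$$
The upper bound allows infinitely many centres and output coordinates, and improves the volume bound by an unbounded factor. The lower bound uses at most three kernels per coordinate. We also show that the same quantity, divided by $n$, is the minimax risk of tracking a noisy trajectory.

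## 2 Related Work

The risk bound of [1] concerns independent pairs of functions. Estimation of a stochastic transition map from dependent data is studied with kernels in [2, 3] and for linear functional autoregression in [4]. Closer to our setting, McGoff and Nobel [5] fit families of deterministic systems to a noisy trajectory. They prove consistency for families of zero entropy and show that least squares can fail otherwise. Our family has positive entropy, and we compute its order.

The standard upper bound on entropy is Ruelle's inequality [6], extended to infinite dimensions by Thieullen [7]. It bounds entropy by the sum of the positive Lyapunov exponents. That sum is used, for example, as the entropy rate of recurrent networks in [8]. Finite dimensionality of attractors is also classical [9, 10]. Proposition 5.1 shows that Ruelle's inequality gives order $d$ for $\mathcal F_\sigma$ and cannot give less. We know of no earlier bound of smaller order.

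Logarithmic factors of a related origin occur in the local theory of analytic maps. Work of Yomdin [11], Burguet, Liao and Yang [12], and Binyamini and Novikov [13] bounds the entropy below scale $\epsilon$ by $C(f)\log|\log\epsilon|/|\log\epsilon|$. That result treats one map on a manifold of fixed dimension. We need the total entropy, uniformly over a class whose effective dimension grows. The idea of following a small fold by a long expansion comes from the tangency examples in this literature.

Several tools in our proof are borrowed:

- interpolation determinants, from Bombieri and Pila [14];
- the Bezoutian, or determinant of divided differences [15];
- minors of maximal volume [16];
- the log-determinant potential of sequential least squares [17];
- the dual Sudakov inequality [18].

The passage from entropy to risk follows the information-theoretic method of Yang and Barron [19].

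## 3 Model

### 3.1 Basis Functions and Smoothness

Let $H=L_2([0,1]^l)$ have orthonormal basis $\{\varphi_j\}_{j\ge1}$, and let $\Pi_r$ project onto the first $r$ basis functions. For $s,A>0$, windows lie in the compact ellipsoid
$$\mathcal I=\Big\{p\in H:\ \sum_j j^{2s}\langle p,\varphi_j\rangle^2\le A\Big\}.$$
The anisotropic weights of [1] take this form, up to constants, once they are sorted, with $s=(\sum_i\gamma_i^{-1})^{-1}$. We give the constant basis function weight one. We omit the additional sup-norm constraint of [1], which holds automatically up to a constant when $s>1/2$ and the basis is uniformly bounded.

### 3.2 Function to Function Mapping

Let $\mathcal F_\sigma$ consist of the mappings
$$f(p)=\sum_j\varphi_j\int_{\mathcal I}e^{-\|g-p\|^2/(2\sigma^2)}\,d\theta_j(g),\qquad \sum_j j^{2s}\|\theta_j\|^2\le A. \tag{1}$$
Here $\theta_j$ is a signed measure with total variation $\|\theta_j\|$. For discrete measures this is the class of [1], taken over all the admissible weight bounds $B_\alpha$ of that paper. Our upper bounds hold for general measures and our lower bounds use finitely supported ones, so the results apply to both versions. Every $f\in\mathcal F_\sigma$ maps $H$ into $\mathcal I$.

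### 3.3 Iteration

Call two orbit segments $(p_0,\dots,p_T)$ in $\mathcal I$ *$\epsilon$-separated* if they are more than $\epsilon$ apart at some time. Let $M(T,\epsilon)$ be the largest size of a pairwise separated family. The topological entropy of $f$, and its largest value over the class, are
$$h(f)=\lim_{\epsilon\to0}\limsup_{T\to\infty}\frac{\log M(T,\epsilon)}{T},\qquad h_\sigma=\sup_{f\in\mathcal F_\sigma}h(f).$$

The attractor $\mathcal A_f=\bigcap_t f^t(\mathcal I)$ is compact and satisfies $f(\mathcal A_f)=\mathcal A_f$. It carries every invariant measure. By the variational principle [20], $h(f)$ may therefore be computed from orbits in $\mathcal A_f$.

Throughout, we write
$$d=\sigma^{-2/(2s+1)},\qquad x=p/\sigma,\qquad F(x)=f(\sigma x)/\sigma .$$
The rescaled map $F$ has unit bandwidth and the same entropy as $f$.

## 4 Fold-and-Amplify Mapping

### 4.1 Construction

Let $d$ be large, and set
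$$\tau=\lceil\log_2d\rceil,\quad \varepsilon=2^{1-\tau},\quad m=\lfloor c_0d/\tau\rfloor,\quad c_0=\min\{1,(A/49)^{1/(2s+1)}\}.$$
Arrange the first $m\tau$ coordinates in $m$ lanes of $\tau$ stages, written $x_{a,k}$. Define
$$
\begin{aligned}
F_{a,1}(x)&=e^{-\|x\|^2/2}\,(2\cosh x_{a,\tau}-2-9\varepsilon^2),\\
F_{a,k+1}(x)&=2e^{-\|x\|^2/2}\sinh x_{a,k}\qquad(1\le k<\tau),
\end{aligned}\tag{2}
$$
and let all other coordinates of $F$ vanish. The first stage folds an interval of length about $\varepsilon$ onto one of length about $\varepsilon^2$. The other stages double it back to its former size.

### 4.2 Weight Budget and Information Rate

Since $e^{-\|x\mp\varphi_j\|^2/2}=e^{-1/2}e^{-\|x\|^2/2}e^{\pm x_j}$, each coordinate in (2) is a combination of kernels centred at $0$ and $\pm\varphi_j$. Its total weight is at most $7$. In the original scale, the sum in (1) is thus at most $49\sigma^2(m\tau)^{2s+1}\le A$, and the centres $\pm\sigma\varphi_j$ lie in $\mathcal I$. Hence $f\in\mathcal F_\sigma$.

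Each lane carries one free bit per window.

**Lemma 4.1.** *For large $d$ there is a compact convex set $\mathcal B\subset\mathcal I/\sigma$ on which (2) is $3$-Lipschitz, with the following property. For every $T$ and all signs $b_{t,a}\in\{\pm1\}$, some orbit $x^0,\dots,x^T$ in $\mathcal B$ satisfies $b_{t,a}x^t_{a,\tau}\ge\varepsilon$ for all $t<T$ and $a\le m$.*

## 5 Theory

### 5.1 Assumptions

The parameters $s,A>0$ are fixed, and $\sigma\le\sigma_0(s,A)$. Constants $c,C$ depend only on $s$ and $A$. The entropy results need no further assumption.

For the statistical result we also assume $s>1/2$ and $\sup_j\|\varphi_j\|_\infty<\infty$, and constants may depend on this supremum. Window $t$ is observed through the pairs
$$(u_{ti},\ p_t(u_{ti})+\epsilon_{ti}),\qquad i=1,\dots,n,$$
where the $u_{ti}$ are uniform on $[0,1]^l$, the $\epsilon_{ti}$ are standard Gaussian, and all are independent. Both $f$ and $p_0$ are unknown. The estimate $\hat p_t$ may use windows $0,\dots,t$. Define
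$$\mathcal R(\sigma,n)=\limsup_{T\to\infty}\ \inf_{\hat p}\ \sup_{f\in\mathcal F_\sigma,\ p_0\in\mathcal I}\ \frac1T\sum_{t<T}\mathbb E\|\hat p_t-p_t\|^2 .$$

### 5.2 Entropy Bounds

We first record what volume estimates give. Let $\lambda(f)$ be the supremum, over ergodic invariant measures, of the sum of the positive Lyapunov exponents. Let $\dim_B$ denote upper box dimension.

**Proposition 5.1.** *Both $\sup_{f\in\mathcal F_\sigma}\dim_B\mathcal A_f$ and $\sup_{f\in\mathcal F_\sigma}\lambda(f)$ lie between $cd$ and $Cd$.*

Our main theorem shows that the entropy has a different order.

**Theorem 5.2.**
$$c\,\frac{d}{\log d}\ \le\ h_\sigma\ \le\ C\,\frac{d}{\log d}.$$

The proofs are in the appendix. By the theorem, long signals generated by any $f\in\mathcal F_\sigma$ can be stored to any fixed accuracy with $O(d/\log d)$ bits per window, and some mappings require that many. It also follows that a measure whose positive exponents sum to order $d$ has entropy equal to only an $O(1/\log d)$ fraction of that sum.

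### 5.3 Risk Bounds

**Theorem 5.3.** *For every $n\ge1$,*
$$\mathcal R(\sigma,n)\le \frac{Cd}{n\log d}.$$
*If $n\ge Cd^2/\sigma^2$, then also $\mathcal R(\sigma,n)\ge cd/(n\log d)$.*

Estimating each window separately by projection, as in [1], gives the rate $n^{-2s/(2s+1)}$. Using the dynamics gives the parametric rate $1/n$, and the effective number of parameters is the entropy. The lower bound uses the single mapping (2), so it holds even when $f$ is known. The estimator in the upper bound aggregates over a net of trajectories and is not computationally efficient.

## 6 Examples

### 6.1 Expansion Alone

Let $F_j(x)=2e^{-\|x\|^2/2}\sinh x_j$ for $j\le k=\lfloor c_0d\rfloor$, with all other coordinates zero. The calculation of Section 4.2 puts this mapping in the class. The origin is a fixed point with $DF(0)=2\Pi_k$, so $\lambda(f)\ge k\log2$. By the inverse function theorem, a small ball about the origin in $\Pi_kH$ is contained in its own image. That ball therefore lies in the attractor. This proves both lower bounds in Proposition 5.1.

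### 6.2 Sinusoids in Place of Gaussians

Now let $F_j(x)=\pi\sin x_j$ for $j\le k$. Each coordinate folds $[0,\pi]$ twice over itself, so the entropy is at least $k\log2\asymp d$. Yet for every order $i\ge0$,
$$\sum_jj^{2s}\sup_x\|D^iF_j(x)\|^2\le Ad^{2s+1}.$$
Up to constants, these are the derivative bounds satisfied by the rescaled members of $\mathcal F_\sigma$. Such bounds alone therefore cannot prove Theorem 5.2. The proof must use the form of the kernel.

## 7 Conclusion

Used for forward prediction, the FFR class of [1] describes signals with at most of order $d$ degrees of freedom and at most of order $d/\log d$ new bits per window. Both orders are attained, and the second determines the minimax tracking risk. We have not optimized constants. It remains open whether the same entropy bound holds when the total variation norms in (1) are replaced by Gaussian RKHS norms, and whether an efficient algorithm attains the tracking rate.

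# Appendix

## A Volume Estimates

Sections A–C use the rescaled variables, and $\mathcal A=\mathcal A_f/\sigma$. The number $d$ is large in terms of $s$ and $A$, and $\tilde O$ hides a factor $C(\log d)^C$. On the complexification $H_{\mathbb C}$, the pairing $\langle\cdot,\cdot\rangle$ is bilinear, while norms and adjoints are Hermitian. Set
$$r=\lceil d/\log^2d\rceil,\qquad \varrho=2+\sqrt A(\log d)^{2s+1},\qquad Z=d^{1/40},\qquad\delta=d^{-3/8}.$$
For a Hilbert–Schmidt operator $J$, write $\Gamma(J)=\log\det(I+JJ^*)$. Since $1+4z\le(1+z)^4$ for $z\ge0$, we have $\Gamma(2J)\le4\Gamma(J)$.

Fix $f\ne0$ in $\mathcal F_\sigma$ and transport the measures $\theta_j$ to $\mathcal I/\sigma$. Let $\nu$ be the probability measure proportional to $\sum_jj^{2s}\|\theta_j\|\,|\theta_j|$, and let $\|\cdot\|_q$ denote the $L_q(\nu)$ norm. For any scalar or Hilbert-valued $\psi$, the Cauchy–Schwarz inequality and $\sigma^{-2}=d^{2s+1}$ give
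$$\sum_jj^{2s}\Big\|\sigma^{-1}\!\int\psi\,d\theta_j\Big\|^2\le Ad^{2s+1}\|\psi\|_2^2. \tag{3}$$

For scalar $\psi$ put $W\psi=\sigma^{-1}\sum_j\varphi_j\int\psi\,d\theta_j$. For $H_{\mathbb C}$-valued $\psi$ put $J_\psi\xi=W\langle\psi,\xi\rangle$. With $K_x(g)=e^{-\|g-x\|^2/2}$,
$$F(x)=WK_x,\qquad DF(x)=J_{K_x(g-x)},\qquad \|K_x(g-x)\|_2\le1 .$$
Here $K_x(g-x)$ denotes the product of $K_x(g)$ and $g-x$. By (3), $DF$ and $D^2F$ are bounded on $H$, and for every $k\ge1$,
$$\|(I-\Pi_k)W\psi\|\le\sqrt{Ad}\,(d/k)^s\|\psi\|_2. \tag{4}$$

**Lemma A.1.**

(a) *$\Gamma(J_\psi)\le(2s+A\|\psi\|_2^2)\,d$. In particular, $\Gamma(DF(x))\le Cd$.*

(b) *The $1$-neighbourhood of $F(H)$ is covered by $e^{Cd/\log d}$ balls of radius $\varrho$.*

*Proof.* (a) Let $b_j$ be the norm of row $j$ of $J_\psi$. Hadamard's inequality gives $\Gamma(J_\psi)\le\sum_j\log(1+b_j^2)$, and
$$\log(1+b_j^2)\le2s\log^+(d/j)+(j/d)^{2s}b_j^2 .$$
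Sum over $j$, using $\sum_j\log^+(d/j)\le d$ and (3).

(b) Let $\phi$ be a unit-norm feature map of the Gaussian kernel. Then $F=\Theta\phi$, where the operator $\Theta$ has rows $\sigma^{-1}\int\phi\,d\theta_j$. By (3), the squared Hilbert–Schmidt norm of $(I-\Pi_r)\Theta$ is at most $Ad(d/r)^{2s}$. Its $(r+1)$st singular value is therefore at most $\sqrt A(d/r)^{s+1/2}\le\varrho-2$.

Thus $F(H)$ lies within $\varrho-2$ of a ball of radius $\sqrt A/\sigma$ in a subspace of dimension at most $2r$. That ball has a $1$-net of size at most $(3\sqrt A/\sigma)^{2r}\le e^{Cd/\log d}$. ∎

*Proof of Proposition 5.1.* Let $\pi_k(J)$ be the product of the $k$ largest singular values of $J$. It is submultiplicative and at most $e^{\Gamma(J)/2}$, so $\lambda(f)\le Cd$.

Also $\pi_k(J)\le2^{-k}e^{\Gamma(2J)/2}$, so $\sup_x\pi_k(DF(x))<1$ for some $k\le Cd$. The theorem of Chepyzhov and Ilyin [10] states that if a $C^1$ map of a Hilbert space maps a compact set onto itself, and $\sup\pi_k(DF)<1$ on that set, then the set has box dimension at most $k$. This gives $\dim_B\mathcal A\le Cd$. The lower bounds were proved in Section 6.1. ∎

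## B Entropy Lower Bound

*Proof of Lemma 4.1.* Write $x_{a,k}=\varepsilon2^{k-\tau}y_{a,k}$. Let $\mathcal B\subset\Pi_{m\tau}H$ be the box $|y_{a,k}|\le5-k/\tau$. All coordinates of $x\in\mathcal B$ have modulus at most $1$, so $\mathcal B\subset\mathcal I/\sigma$. On $\mathcal B$ we have $\|x\|^2=O(m\varepsilon^2)=O(1/d)$. Taylor expansion turns (2) into
$$y'_{a,1}=y_{a,\tau}^2-9+\rho_{a,1}(y),\qquad y'_{a,k+1}=y_{a,k}+\rho_{a,k+1}(y),$$
where the functions $\rho_{a,k}$ are continuous and uniformly $O(1/d)$.

Put $y^T=0$. Define a continuous map on $(y^0,\dots,y^{T-1})\in\mathcal B^T$ by the simultaneous replacements
$$y^t_{a,k}\leftarrow y^{t+1}_{a,k+1}-\rho_{a,k+1}(y^t)\quad(k<\tau),\qquad y^t_{a,\tau}\leftarrow b_{t,a}\sqrt{9+y^{t+1}_{a,1}-\rho_{a,1}(y^t)} .$$
The errors are smaller than $1/\tau$ and the radicand lies in $[3,15]$, so the map sends $\mathcal B^T$ into itself. By Brouwer's theorem it has a fixed point. This fixed point is an orbit with $b_{t,a}y^t_{a,\tau}\ge1$.

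Finally, write $F=e^{-\|x\|^2/2}F^0$. On $\mathcal B$, the derivative $DF^0$ is a weighted permutation matrix with weights of modulus at most $2+o(1)$, and $\|F^0(x)\|\,\|x\|=O(1/d)$. Hence $\|DF\|\le3$ on the convex set $\mathcal B$. ∎

The $2^{mT}$ orbits of the lemma are $\varepsilon$-separated. Therefore $h_\sigma\ge m\log2\ge cd/\log d$.

## C Entropy Upper Bound

Given operators $J_1,\dots,J_{T-1}$, let $G$ be the operator on $H_{\mathbb C}^T$ that sends $(e_t)$ to the solution $(z_t)$ of
$$z_1=e_1,\qquad z_{t+1}=J_tz_t+e_{t+1}.$$
Coordinates are indexed by pairs $(t,j)$. For finite index sets $U,V$ of equal size, $G[U,V]$ is the submatrix with rows $U$ and columns $V$. An empty determinant equals $1$. We use Jacobi's identity: for a finite matrix $L$ with $\det L=1$,
$$\det L^{-1}[U,V]=\pm\det L[V^c,U^c]. \tag{5}$$

**Lemma C.1.** *If the $J_t$ are Hilbert–Schmidt, then $|\det G[U,V]|^2\le\exp\sum_t\Gamma(J_t)$.*

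*Proof.* Replacing $J_t$ by $\Pi_kJ_t\Pi_k$ does not increase $\Gamma$, and these operators converge to $J_t$ in norm. So we may work in finite dimension.

Then $L=G^{-1}$ is block bidiagonal with determinant $1$. By (5) and the Cauchy–Binet formula,
$$|\det G[U,V]|^2\le\det\,(LL^*)[V^c,V^c].$$
The diagonal blocks of $LL^*$ are $I$ and the matrices $I+J_tJ_t^*$. Fischer's inequality bounds the right side by a product of one principal minor from each block. A principal minor of a matrix that dominates $I$ is at most its full determinant. ∎

The next lemma replaces orbits by exact solutions of a common system of equations. Its $o(T)$ terms depend on $F$ but not on the family of orbits.

**Lemma C.2.** *For large $T$, every finite family of orbit segments $(x_0,\dots,x_T)$ in $\mathcal A$ has a subfamily of relative size at least $e^{-o(T)}$ with the following property. There are index sets $U,V$ with $|U|=|V|=o(T)$, and each member can be moved by at most $1/T$ at each time, so that:*

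(i) *$x_0$ and the coordinates indexed by $U$ are the same for all members;*

(ii) *the defect $e_t=x_t-F(x_{t-1})$, $1\le t\le T$, is supported on $V$;*

(iii) *$|\det G[U,V]|\ge1/2$ when $J_t=DF(x_t)$.*

*Proof.* Constants in this proof may depend on $F$.

*Reduction to finite dimension.* By (4), choose $m_0$ with $\|(I-\Pi_{m_0})DF\|\le1/2$ on $H$. For $x_0\in H$ and $Y=(y_1,\dots,y_T)\in(\Pi_{m_0}H)^T$, define
$$x_t=y_t+(I-\Pi_{m_0})F(x_{t-1}),\qquad E_t(x_0,Y)=y_t-\Pi_{m_0}F(x_{t-1}).$$
Then $E$ is the defect of $(x_t)$. Derivatives with respect to $(x_0,Y)$ satisfy
$$\|Dx_t\|\le2,\qquad\|D^2x_t\|\le\tfrac12\|D^2x_{t-1}\|+4\sup\|D^2F\|.$$
So each $E_t$ has first and second derivatives of size $O(1)$.

The matrix $L=\partial_YE$ is unit lower triangular. Differentiating $x_t=F(x_{t-1})+E_t$ shows that $L^{-1}$ is the restriction of $G$ to the indices with $j\le m_0$. By (5) and Hadamard's inequality, all minors of $L^{-1}$ have modulus at most $e^{O(T)}$.

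*Choice of a minor.* Fix an orbit, so that $E=0$. Over index sets with $j\le m_0$, let
$$\Psi(u)=\max_{|U|=|V|}\big(\log|\det G[U,V]|-u|U|\big),\qquad u\ge0.$$
This function is nonincreasing, and $0\le\Psi\le O(T)$. There are of order $\log T$ powers of two in $[T^{1/4},T^{1/2}]$. One of them therefore satisfies $\Psi(u/2)-\Psi(u)=O(T/\log T)$.

Let $(U,V)$ be a maximizer for this $u$. Since $\Psi(u/2)\ge\Psi(u)+u|U|/2$,
$$u|U|=O(T/\log T),\qquad |U|=O(T^{3/4}). \tag{6}$$
Put $L'=L[V^c,U^c]$. By (5) and $\Psi(u)\ge0$, we have $|\det L'|\ge1$. Each cofactor of $L'$ is, up to sign, a minor of $G$ of size $|U|+1$. Maximality and Cramer's rule then bound every entry of $L'^{-1}$ by $e^u$. Hence $\|L'^{-1}\|\le m_0Te^u$.

*Rounding and correction.* Round $x_0$ to a point $\tilde x_0$ of a fixed minimal $e^{-3u}$-net of $\mathcal A$. Round the coordinates $Y_U$ to multiples of $e^{-3u}$, obtaining $\tilde Y_U$. On the ball of radius $e^{-3u/2}$ about $Y_{U^c}$, consider the map
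$$z\mapsto z-L'^{-1}E_{V^c}(\tilde x_0,\tilde Y_U,z).$$
It moves the centre by at most $T^{O(1)}e^{-2u}$, and its derivative has norm at most $T^{O(1)}e^{-u/2}$. Since $u\ge T^{1/4}$, it is a contraction of the ball into itself.

Its fixed point gives a sequence within $1/T$ of the orbit that satisfies (ii). At this sequence $L'$ is replaced by $L'(I+\Delta)$, where $\|\Delta\|\le T^{O(1)}e^{-u/2}$. The dimension is at most $m_0T$, so (5) gives (iii).

*Counting labels.* By Proposition 5.1 the net has $e^{O(u)}$ points. By (6), the label $(u,U,V,\tilde x_0,\tilde Y_U)$ therefore takes at most
$$\exp O\big(T^{3/4}\log T+T^{1/2}+T/\log T\big)=e^{o(T)}$$
values. Keep the orbits with the most frequent label. They satisfy (i). ∎

The next lemma is where the form of the kernel matters. It gives a partition on whose cells $F$ is almost linear, apart from a few directions, even after complex dilation by $Z$.

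**Lemma C.3.** *The $1$-neighbourhood of $F(H)$ has a partition into at most $e^{Cd/\log d}$ cells. Each cell comes with a point $o$ and a subspace $S^o$ of dimension $r$, and has the following property. Fix $\bar x$ in the cell and put*
$$\xi_x=x-\bar x,\qquad\beta_x=\tfrac12\big(\|x-o\|^2-\|\bar x-o\|^2\big).$$
*There are a vector-valued map $R(\xi,\beta)$ and operator-valued maps $D(\xi,\beta;x')$, entire on $H_{\mathbb C}\times\mathbb C$, such that for all $x,x'$ in the cell:*

(a) *$F(x)-F(\bar x)-DF(\bar x)\xi_x-R(\xi_x,\beta_x)\in\operatorname{span}\{\varphi_1,\dots,\varphi_r,F(\bar x)\}$;*

(b) *$D(\xi_x,\beta_x;x')(x-x')=F(x)-F(x')$, and $D(\xi_x,\beta_x;x)=DF(x)$;*

(c) *if $|\zeta|\le Z$, $\|w\|\le\delta$ and $w\perp S^o$, then at $(\xi,\beta)=(\zeta\xi_x+w,\zeta\beta_x)$,*
$$\|R(\xi,\beta)\|\le\frac{\delta}{4Z^2},\qquad\Gamma(D(\xi,\beta;x'))\le Cd .$$

*Proof. The partition.* Take one of the balls of Lemma A.1(b), with centre $o$. Let
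$$\omega(g)=\frac{g-o}{\varrho+\|g-o\|},\qquad[\xi]=\|\langle\omega,\xi\rangle\|_{\psi_2},$$
where $\|X\|_{\psi_2}=\inf\{b>0:\int e^{X^2/b^2}d\nu\le2\}$. Then $[\cdot]$ is a seminorm on $H$, and $\|\omega\|\le1$. Jensen's inequality gives $[\xi]\le2\int e^{\langle\omega,\xi\rangle^2/4}d\nu$. Hence $\mathbb E[\gamma]\le2\sqrt2$ for a standard Gaussian vector $\gamma$ in any finite-dimensional subspace.

The dual Sudakov inequality [18] states that the Euclidean unit ball of a finite-dimensional space is covered by $\exp(C(\mathbb E[\gamma]/\epsilon)^2)$ seminorm balls of radius $\epsilon$. Put
$$\eta=\varrho/\sqrt r=\tilde O(d^{-1/2}).$$
Applying the inequality in the spans of finite subsets shows that a subset of our ball with pairwise $[\cdot]$-distances above $\eta/2$ has at most $e^{Cr}$ points. So the ball splits into $e^{Cr}$ pieces of $[\cdot]$-diameter at most $\eta$.

Split each piece into $O(\varrho^2/\eta)$ parts according to the value of $\|x-o\|^2/2$. Do this for every ball and discard overlaps. The number of cells is as claimed, and within a cell
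$$[\xi_x]\le\eta,\qquad|\beta_x|\le\eta,\qquad\|\bar x-o\|\le\varrho,\qquad\|\xi_x\|\le2\varrho. \tag{7}$$
Let $S^o$ be spanned by $r$ leading eigenvectors of $\int\omega\otimes\omega\,d\nu$. This operator has trace at most $1$.

*The maps.* Let $\ell(g)=\langle g-o,\xi\rangle-\beta$, and let $\ell'$ be the same function at $(\xi_{x'},\beta_{x'})$. Define
$$R=(I-\Pi_r)W\big(K_{\bar x}\cdot(e^\ell-1-\ell)\big),\qquad\chi=K_{\bar x}\int_0^1e^{b\ell+(1-b)\ell'}\,db,$$
$$D=J_\psi,\qquad\psi=\chi\cdot\big(g-\bar x-\tfrac12(\xi+\xi_{x'})\big).$$
These maps are entire because $\nu$ has bounded support.

At $(\xi_x,\beta_x)$ we have $K_x=K_{\bar x}e^\ell$. Also, $\ell-\langle g-\bar x,\xi_x\rangle$ does not depend on $g$, so $W(K_{\bar x}\ell)-DF(\bar x)\xi_x$ is a multiple of $F(\bar x)$. This proves (a). Part (b) follows from
$$K_x-K_{x'}=\chi\cdot(\ell-\ell'),\qquad\ell-\ell'=\big\langle g-\tfrac12(x+x'),\,x-x'\big\rangle,$$
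together with $\chi=K_x$ when $x=x'$.

*The bounds.* In the setting of (c), let
$$X=Z|\langle\omega,\xi_x\rangle|+Z|\beta_x|+|\langle\omega,w\rangle|,\qquad a=\|g-\bar x\|.$$
We have $|\langle\omega,w\rangle|\le\delta$. Since $w\perp S^o$, we also have $\|\langle\omega,w\rangle\|_2\le\delta/\sqrt r$. Hence $\|\langle\omega,w\rangle\|_8\le r^{-1/8}\delta=\tilde O(d^{-1/2})$. With (7), this gives
$$\|X\|_8=\tilde O(Zd^{-1/2}),\qquad\|X\|_{\psi_2}\le C(Z\eta+\delta). \tag{8}$$

Next, $|\ell|\le(2\varrho+a)X\le a^2/4+1+2\varrho^2X^2$. Therefore
$$K_{\bar x}e^{|\ell|}\le e^{-a^2/4}Y,\qquad Y=e^{1+2\varrho^2X^2}.$$
For large $d$, (8) gives $8\varrho^2\|X\|_{\psi_2}^2\le1$, so $\|Y\|_4\le C$.

Since $|e^\ell-1-\ell|\le|\ell|^2e^{|\ell|}$, we obtain $K_{\bar x}|e^\ell-1-\ell|\le C\varrho^2X^2Y$. By (4) and Hölder's inequality,
$$\|R\|\le\tilde O(\sqrt d)\,\|X\|_8^2\,\|Y\|_4=\tilde O(Z^2d^{-1/2}).$$
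This is at most $\delta/(4Z^2)$ for large $d$, because $Z^4d^{-1/2}=d^{-2/5}$ and $\delta=d^{-3/8}$.

Finally, $|\chi|\le e^{-a^2/4}(Y+Y')$, where $Y'$ is the corresponding function for $x'$. Hence $\psi_0=\chi\cdot(g-\bar x)$ has $\|\psi_0\|_2\le C$. The operator $D-J_{\psi_0}$ has rank at most one, and $\|D\|\le d^C$ by (3) and (7). Interlacing of singular values and Lemma A.1(a) give
$$\Gamma(D)\le\Gamma(J_{\psi_0})+\log(1+\|D\|^2)\le Cd.\qquad∎$$

We next show that removing a few directions makes any linear system stable.

**Lemma C.4.** *Let $J_0,\dots,J_{T-1}$ be Hilbert–Schmidt operators on $H$, and let $S_1,\dots,S_T$ be finite-dimensional subspaces. There are orthogonal projections $Q_1,\dots,Q_T$ with $S_t\subset\ker Q_t$ and*
$$\sum_t\dim\ker Q_t\le\sum_t\dim S_t+\frac2{\log Z}\sum_t\Gamma(J_t),$$
*such that every real or complex solution of $w_1=0$, $w_{t+1}=Q_{t+1}(J_tw_t+b_t)$ satisfies $\|w_{t+1}\|\le2Z\max_{i\le t}\|b_i\|$.*

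*Proof.* Let $O_t$ project onto $S_t^\perp$, and set $P_0=I$. Given $P_{t-1}$, form
$$P_t^-=I+4O_tJ_{t-1}P_{t-1}J_{t-1}^*O_t .$$
Let $S_t'\subset S_t^\perp$ be the span of its eigenvectors with eigenvalue above $Z^2$. Let $Q_t$ project onto $(S_t\oplus S_t')^\perp$, and put
$$P_t=I+4Q_tJ_{t-1}P_{t-1}J_{t-1}^*Q_t .$$
This replaces those eigenvalues by $1$, so $I\preceq P_t\preceq Z^2I$.

Since $P_{t-1}\succeq I$,
$$\det P_t^-\le\det\big(I+4P_{t-1}^{1/2}J_{t-1}^*J_{t-1}P_{t-1}^{1/2}\big)\le e^{\Gamma(2J_{t-1})}\det P_{t-1}.$$
Therefore
$$\log\det P_t\le\log\det P_{t-1}+4\Gamma(J_{t-1})-2\dim S_t'\,\log Z .$$
Summing over $t$ and using $\det P_T\ge1$ proves the dimension bound.

For $\Phi=Q_tJ_{t-1}\cdots Q_{i+1}J_i$, the recursion gives $4^{t-i}\Phi\Phi^*\preceq P_t$. Hence $\|\Phi\|\le Z2^{-(t-i)}$. Summing the geometric series bounds $w_{t+1}$. ∎

**Lemma C.5.** *Let $v^1,\dots,v^M\in\mathbb C^k$, let $B_1,\dots,B_M$ be entire functions on $\mathbb C^k$, and let $Z\ge4$, $\Lambda\ge0$. Suppose that $B_j(v^i)=0$ for $i\ne j$, that $|B_i(v^i)|\ge1/2$, and that $|B_j(\zeta v^i)|\le e^\Lambda$ for all $i,j$ and $|\zeta|\le Z$. Then*
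$$\log_2M\le2k+6+4\Lambda/\log Z .$$

*Proof.* Let $q=\lfloor\log_2M\rfloor-k-1$. The claim is clear if $q\le0$. Otherwise, polynomials in $k$ variables of degree below $q$ form a space of dimension at most $2^{k+q}\le M/2$. After an invertible linear change of the $B_j$, at least $M/2$ of them therefore vanish to order at least $q$ at the origin.

It follows that $\Delta(\zeta)=\det[B_j(\zeta v^i)]_{i,j}$ vanishes to order at least $qM/2$ at $\zeta=0$. The Schwarz lemma and Hadamard's inequality give
$$2^{-M}\le|\Delta(1)|\le Z^{-qM/2}\big(\sqrt M\,e^\Lambda\big)^M .$$
Since $\log_2M\le q+k+2$, we get $q\log Z\le(q+k+4)\log2+2\Lambda$. As $Z\ge4$, this yields $q\le k+4+4\Lambda/\log Z$. ∎

*Proof of Theorem 5.2.* The lower bound was proved in Section B. For the upper bound, fix $f$ and $\epsilon$, and take $M_0$ pairwise $\epsilon$-separated orbit segments $(x_0,\dots,x_T)$ in $\mathcal A$.

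**Step 1: a common system.** Apply Lemma C.2. For large $T$, the moved sequences are distinct and lie in the $1$-neighbourhood of $F(H)$. Keep those with the most frequent sequence of cells from Lemma C.3 at times $1,\dots,T$. This leaves sequences $x^1,\dots,x^M$ with
$$\log M_0\le\log M+CTd/\log d+o(T). \tag{9}$$

At time $t$, use $\bar x_t=x_t^1$ as the reference point. Write $R_t,D_t,S_t^o$ for the objects of Lemma C.3, and $(\xi_t^i,\beta_t^i)$ for the coordinates it assigns to $x_t^i$. Let $S_t$ be the span of
$$S_t^o,\qquad\varphi_1,\dots,\varphi_r,\qquad F(\bar x_{t-1}),\qquad\{\varphi_j:(t,j)\in V\}.$$
Apply Lemma C.4 with these subspaces and with $J_t=DF(\bar x_t)$.

**Step 2: few parameters.** Consider parameters $v=(y_t,\beta_t)_{t=1}^T$, where $y_t$ lies in the complexification of $\ker Q_t$ and $\beta_t\in\mathbb C$. By Lemmas A.1(a) and C.4, their total dimension is
$$k\le(2r+2)T+|V|+CTd/\log Z\le CTd/\log d+o(T). \tag{10}$$
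Define entire functions of $v$ by
$$\xi_1(v)=y_1,\qquad\xi_{t+1}(v)=y_{t+1}+Q_{t+1}\big(J_t\xi_t(v)+R_t(\xi_t(v),\beta_t)\big).$$

Let $v^i=((I-Q_t)\xi_t^i,\beta_t^i)_t$. We claim that $\xi_t(v^i)=\xi_t^i$. The sequences share $x_0$, so $\xi_1^i$ is a difference of defects and lies in $S_1$. At later times, Lemmas C.2(ii) and C.3(a) give
$$\xi_{t+1}^i-J_t\xi_t^i-R_t(\xi_t^i,\beta_t^i)\in S_{t+1}.$$
The claim follows by induction.

**Step 3: dilation.** For $|\zeta|\le Z$, put $w_t=\xi_t(\zeta v^i)-\zeta\xi_t^i$. Then $w_1=0$ and $w_{t+1}=Q_{t+1}(J_tw_t+b_t)$, where
$$b_t=R_t(\zeta\xi_t^i+w_t,\zeta\beta_t^i)-\zeta R_t(\xi_t^i,\beta_t^i).$$
In particular, $w_t\perp S_t^o$. Whenever $\|w_t\|\le\delta$, Lemma C.3(c) gives
$$\|b_t\|\le(1+Z)\frac{\delta}{4Z^2}\le\frac{\delta}{2Z}.$$
By Lemma C.4 and induction, $\|w_t\|\le\delta$ for all $t$. Thus Lemma C.3(c) applies at every point $(\xi_t(\zeta v^i),\zeta\beta_t^i)$.

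**Step 4: the determinant.** Let $B_j(v)=\det G[U,V]$, where $G$ is now built from the operators
$$D_t(\xi_t(v),\beta_t;x_t^j),\qquad 1\le t<T.$$
The function $B_j$ is entire. Step 3 and Lemma C.1 give $|B_j(\zeta v^i)|\le e^{CTd}$ for $|\zeta|\le Z$. Lemmas C.3(b) and C.2(iii) give $|B_i(v^i)|\ge1/2$.

Now let $i\ne j$. Put $z=(x_t^i-x_t^j)_{t=1}^T$, and let $e$ be the difference of the two defects. The sequences share $x_0$, so Lemma C.3(b) shows that $z=Ge$ for the operator $G$ defining $B_j(v^i)$. Since $z\ne0$, we have $e\ne0$. But $e$ is supported on $V$, and $z$ vanishes on $U$. Hence $G[U,V]$ has a nonzero kernel vector, and $B_j(v^i)=0$.

Lemma C.5 and (10) now give $\log M\le CTd/\log d+o(T)$. Substitute this into (9) and divide by $T$. Letting $T\to\infty$ and then $\epsilon\to0$ gives $h(f)\le Cd/\log d$, where $C$ depends only on $s$ and $A$. ∎

## D Tracking Risk

We return to the original scale.

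*Proof of Theorem 5.3, upper bound.* The class $\mathcal F_\sigma$ is compact for uniform convergence on $\mathcal I$. Indeed, any sequence in it has a subsequence along which every $\theta_j$ converges weak-$*$. The budget in (1) passes to the limit by lower semicontinuity. The maps take values in the compact set $\mathcal I$ and have a common Lipschitz constant, so they converge uniformly.

Every ergodic measure of $(f,p)\mapsto(f,f(p))$ is carried by a single fibre. By the variational principle, this map has entropy $h_\sigma$. For fixed $\epsilon>0$ there is thus a list $\mathcal S\subset\mathcal I^T$, with $\log|\mathcal S|\le T(h_\sigma+o(1))$, that approximates every orbit of every $f\in\mathcal F_\sigma$ within $\epsilon$ at all times $t<T$.

Order the $nT$ observations $(u_i,y_i)$ by window. For observation $i$ in window $t$, and for $q\in\mathcal S$, let
$$\Delta_i(q)=(y_i-q_t(u_i))^2-(y_i-p_t(u_i))^2 .$$
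Let $\mu_i$ be the probability on $\mathcal S$ proportional to $\exp(-\frac14\sum_{i'<i}\Delta_{i'}(q))$. The terms involving $p$ cancel on normalization, so $\mu_i$ depends only on the data. Define $\hat p_t$ as the average, over the $n$ observations $i$ in window $t$, of $\sum_q\mu_i(q)q_t$.

For Gaussian noise,
$$\mathbb E\big(e^{-\Delta_i(q)/4}\mid u_i\big)=e^{-(q_t-p_t)^2(u_i)/8}\le1-c\,(q_t-p_t)^2(u_i),$$
because the functions in $\mathcal I$ are uniformly bounded. Since $-\log z\ge1-z$,
$$c\,\mathbb E\sum_q\mu_i(q)\|q_t-p_t\|^2\le-\mathbb E\log\sum_q\mu_i(q)e^{-\Delta_i(q)/4}.$$
The sum over $i$ of the right side telescopes to
$$-\mathbb E\log\Big(\frac1{|\mathcal S|}\sum_qe^{-\sum_i\Delta_i(q)/4}\Big)\le\log|\mathcal S|+\frac{nT\epsilon^2}4 .$$
The last inequality keeps only a member of $\mathcal S$ that approximates the true orbit. By Jensen's inequality,
$$cn\sum_{t<T}\mathbb E\|\hat p_t-p_t\|^2\le\log|\mathcal S|+nT\epsilon^2/4 .$$
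Letting $T\to\infty$ and then $\epsilon\to0$ gives $\mathcal R(\sigma,n)\le Ch_\sigma/n$. Theorem 5.2 completes the bound.

*Lower bound.* Take the mapping (2). Draw the $mT$ signs $b$ independently and uniformly, and follow a corresponding orbit from Lemma 4.1.

The coefficient carrying a given sign has modulus at least $\sigma\varepsilon\ge\sigma/d$. Its empirical estimate $n^{-1}\sum_iy_i\varphi_j(u_i)$ from that window is unbiased, with variance at most $C/n$. If $n\ge Cd^2/\sigma^2$, Chebyshev's inequality shows that each sign is recovered with error probability at most $1/4$. Independence of the signs and Fano's inequality then give
$$I(b;\text{data})\ge cmT .$$

Given any estimates $\hat p_t$, let $\check p_0=0$, and let $\check p_{t+1}$ be $f$ applied to the projection of $\hat p_t$ onto $\sigma\mathcal B$. By Lemma 4.1,
$$\|\check p_{t+1}-p_{t+1}\|\le3\|\hat p_t-p_t\| .$$
Consider the law on data under which window $t$, given the earlier windows, has regression function $\check p_t$. This law does not depend on $b$. Mutual information is at most the average Kullback–Leibler divergence to any such law, so
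$$cmT\le\frac n2\sum_{t<T}\mathbb E\|\check p_t-p_t\|^2\le\frac n2\Big(A+9\sum_{t<T}\mathbb E\|\hat p_t-p_t\|^2\Big).$$
Dividing by $nT$ and letting $T\to\infty$ gives $\mathcal R(\sigma,n)\ge cm/n\ge cd/(n\log d)$. ∎
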